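\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Global stability and multistability in risk-averse SIS epidemics on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the global dynamics of the network actSIS model, in which infection spreads over a contact graph and populations lower their contact rates in response to the infection they observe over a communication graph. Bizyaeva et al.\ analyzed its endemic equilibrium (EE) locally and found stable nonuniform states in simulation. For strongly connected contact graphs and nonincreasing strategies, we prove that their epidemic threshold is global and that the EE is globally stable just above it. For identical risk averters, we give a necessary and sufficient condition for global stability on all networks with a regular contact graph. For the saturating strategy this condition is an explicit bound on the reproduction number, beyond which some regular networks have a stable nonuniform EE. We then classify the stable EEs at large transmission rates, for undirected loopless communication graphs and strategies that vanish to order $\nu$ at full infection. If every population has internal contacts and $\nu>\chi-1$, where $\chi$ is the chromatic number of the communication graph, the stable EEs are in one-to-one correspondence with the maximal independent sets of that graph. Their number can be exponential in the network size.
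\end{abstract}

\section{Introduction}

The network SIS model has simple long-term behavior. Below a threshold the infection dies out, and above it every outbreak approaches the same endemic equilibrium (EE) \cite{LY,Mei}. Behavioral feedback can change this. When a population reacts to infection elsewhere, an outbreak in one place can protect another, and the outcome may depend on where the epidemic began.

Bizyaeva, Ordorica Arango, Zhou, Levin and Leonard \cite{B} introduced the network actSIS model to describe such feedback, building on \cite{Zhou}. They proved that a locally stable EE bifurcates from the infection-free equilibrium (IFE) when populations are risk averse \cite[Thm.~IV.2, Cor.~IV.1]{B}. On regular graphs, they showed that this EE is uniform, lies below the SIS level, and can lose local stability \cite[Thms.~V.3, V.4]{B}. Stable nonuniform states on regular graphs, and the reduction of infection on irregular graphs, were observed only numerically.

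Several other works treat related feedback. In \cite{Wang}, each population responds to its own infection level. In \cite{Paarporn}, a discrete-time two-network model with a linear, instantaneous response is shown to have an endemic fixed point below the SIS level. Bistability in a single population with opinion dynamics is proved in \cite{NOD}. Multistability caused by reinforcing feedback within nodes is analyzed in \cite{AB}, near the threshold and for uniform solutions. These results do not determine the global behavior of network actSIS.

This paper makes three contributions. First, for nonincreasing strategies and any strongly connected contact graph, we make the bifurcation theorem of \cite{B} global. We also show that above the threshold a single risk averter lowers the long-run infection of every population, which settles the question on irregular graphs left open in \cite[Sec.~VI]{B} (Theorem~\ref{thm:global}).

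Second, for identical risk averters we determine exactly when the uniform EE is globally stable on all networks with a regular contact graph (Theorem~\ref{thm:regular}). For the saturating strategy of \cite{B} the bound is explicit, and stable nonuniform EEs occur on suitable regular graphs as soon as it is exceeded (Corollary~\ref{cor:sat}). With this strategy and undirected loopless communication, the uniform EE loses global stability on every such network once transmission is large (Theorem~\ref{thm:loss}).

Third, we identify all stable EEs at large transmission rates, without assuming regularity (Theorem~\ref{thm:mis}). They are indexed by the maximal independent sets of the communication graph. This requires undirected loopless communication, sufficiently steep strategies, and a contact condition that holds whenever populations have internal contacts.

We use several ideas from other settings. Excluding two-cycles of a decreasing map is the small-gain method of \cite{AS}, and Arcak \cite{Arcak} related such two-cycles to stable patterns on bipartite graphs. The Schwarzian argument goes back to \cite{Singer}. Maximal independent sets describe specialized equilibria of public goods games \cite{BK} and attractors of competitive Lotka--Volterra networks \cite{MK}. In network actSIS, inhibition over one graph is combined with contagion over another, and the proofs must control both.

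\section{Background}

\subsection{Notation and preliminaries}

We write $x\preceq y$ ($x\prec y$) if $x_j\le y_j$ ($x_j<y_j$) for all $j$, and $\rho$ for the spectral radius. A graph on $\{1,\dots,N\}$, $N\ge2$, is identified with its $0$--$1$ adjacency matrix $A$. Node $k$ is a neighbor of $j$ if $a_{jk}=1$, and degrees are row sums. Graphs may be directed and have loops. A \emph{simple} graph is undirected and loopless. A \emph{maximal independent set} (MIS) of a simple graph is a set $S$ of pairwise nonadjacent nodes such that every other node has a neighbor in $S$.

We need a known weighted form of Hoffman's bound \cite{Hoffman}.

\begin{lemma}[Least eigenvalue]\label{lem:hoffman}
Let $(w_{jk})$ be symmetric and nonnegative, with positive row sums $w_j$, and supported on the edges of a $\chi$-colorable simple graph. Then $(w_{jk}/w_j)$ has an eigenvalue in $[-1,-1/(\chi-1)]$.
\end{lemma}
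\begin{proof}
This stochastic matrix has real spectrum, with least eigenvalue $\lambda=\min_{x\ne0}\sum w_{jk}x_jx_k/\sum w_jx_j^2$. Map the colors to the vertices of a regular simplex. This gives unit vectors $u_j$ with $\langle u_j,u_k\rangle=-1/(\chi-1)$ on edges. Summing over their coordinates gives $\lambda\sum w_j\le-\sum w_j/(\chi-1)$.
\end{proof}

\subsection{Network SIS model}

Let $A$ be irreducible, $b\succ0$, and $D=\diag(\delta_j)$ with $\delta_j>0$. On $[0,1]^N$ consider
\begin{equation}\label{eq:sis}
\dot p_j=(1-p_j)b_j(Ap)_j-\delta_jp_j .
\end{equation}
If $\rho(D^{-1}\diag(b)A)\le1$, the origin is globally asymptotically stable. Otherwise there is a unique nonzero equilibrium. It lies in $(0,1)^N$ and attracts all nonzero solutions \cite{LY,Mei}. In either case we denote the attracting equilibrium by $\Pi(b)$. System \eqref{eq:sis} is cooperative, so lowering the initial state or the rates, even in a time-dependent way, lowers the solution \cite{Smith}. We call this \emph{comparison}.

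\begin{lemma}[Dependence on rates]\label{lem:Pi}
$\Pi$ is continuous. If $b\preceq b'$, $b\neq b'$ and $\Pi(b')\ne0$, then $\Pi(b)\prec\Pi(b')$.
\end{lemma}
\begin{proof}
Comparison gives $\Pi(b)\preceq\Pi(b')$. Equality at node $j$ forces $b_j=b_j'$ and equality at all neighbors of $j$, so $b=b'$ by irreducibility. If $b_n\to b$, every limit point of $\Pi(b_n)$ is $0$ or $\Pi(b)$. When $\Pi(b)\ne0$, the first is excluded because $\Pi(b_n)\succeq\Pi((1-\eta)b)\succ0$ for small $\eta>0$ and large $n$.
\end{proof}

\section{Network actSIS Model}

Let $A$ be the contact graph and $\hat A$ the communication graph, with degrees $\hat d_j\ge1$. Let $C$ be the stochastic matrix with entries $c_{jk}=\hat a_{jk}/\hat d_j$. The model of \cite{B} is
\begin{equation}\label{eq:model}
\begin{aligned}
\dot p_j&=(1-p_j)\beta\alpha_j(s_j)(Ap)_j-\delta_jp_j,\\
\tau\dot s_j&=-s_j+(Cp)_j .
\end{aligned}
\end{equation}
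Here $p_j$ is the infection level of population $j$, $s_j$ is the level it perceives, and $\beta,\tau,\delta_j>0$. Our $s,\beta,\tau$ are called $\mathbf p_s,\bar\beta,\tau_s$ in \cite{B}.

\emph{Throughout, $A$ is irreducible and each strategy $\alpha_j:[0,1]\to[0,1]$ is $C^1$, nonincreasing, and positive on $[0,1)$.} Population $j$ is a \emph{risk averter} if $\alpha_j'<0$ on $(0,1)$. The main example is the saturating strategy of \cite{Zhou,B},
\begin{equation}\label{eq:sat}
\alpha_A(x)=\Big[1+\Big(\frac{1-\mu}{\mu}\,\frac{x}{1-x}\Big)^{\nu}\Big]^{-1},
\end{equation}
with $0<\mu<1$, $\nu>1$ and $\alpha_A(1)=0$. We put
\[
q=\one-p,\qquad h=\one-s,\qquad \ell_j=-\alpha_j'/\alpha_j .
\]

The cube $\mathcal Q=[0,1]^{2N}$ is forward invariant \cite[Thm.~IV.1]{B}. Let $\mathcal Q_+$ be its subset where $p\ne0$. The IFE is the origin, and an EE is an equilibrium in $\mathcal Q_+$. An EE is \emph{globally stable} if it is Lyapunov stable and attracts every solution in $\mathcal Q_+$.

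Define $\Phi:[0,1]^N\to[0,1)^N$ by
\[
\Phi_j=\frac{f_j}{1+f_j},\qquad f_j(p)=\frac{\beta}{\delta_j}\alpha_j((Cp)_j)(Ap)_j .
\]
Its derivative is $X-Y$, where $X$ and $Y$ are the nonnegative matrices
\begin{equation}\label{eq:XY}
X_{jk}=\frac{\beta\alpha_ja_{jk}}{\delta_j(1+f_j)^2},\qquad
Y_{jk}=\frac{\beta|\alpha_j'|(Ap)_jc_{jk}}{\delta_j(1+f_j)^2},
\end{equation}
with $\alpha_j,\alpha_j'$ evaluated at $(Cp)_j$.

\begin{lemma}[Equilibria and linearization]\label{lem:lin}
1) The EEs are the points $(p,Cp)$ with $p=\Phi(p)\ne0$. They satisfy $0\prec p\prec\one$ and
\begin{equation}\label{eq:XYeq}
X_{jk}=\frac{p_jq_ja_{jk}}{(Ap)_j},\qquad Y_{jk}=p_jq_j\ell_j(s_j)c_{jk}.
\end{equation}
2) A number $z\ne-1/\tau$ is an eigenvalue of the Jacobian at an EE if and only if
\[
\Lambda(z)=I+z\diag(q_j/\delta_j)-X+(1+\tau z)^{-1}Y
\]
is singular. 3) If $\rho(X+Y)<1$, the EE is locally exponentially stable for every $\tau$.
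\end{lemma}
\begin{proof}
1) The equilibrium equations are $s=Cp$ and $p_j=q_jf_j$. Hence $p,s\prec\one$ and $\alpha_j(s_j)>0$. If $p_j=0$, then $(Ap)_j=0$, and irreducibility gives $p=0$. The identity $f_j/(1+f_j)^2=p_jq_j$ gives \eqref{eq:XYeq}.

2) The $s$-equations force an eigenvector to have the form $(\xi,C\xi/(1+\tau z))$. Multiplying the linearized $p_j$-equation by $q_j/\delta_j=1/(\delta_j(1+f_j))$ turns the remaining equations into $\Lambda(z)\xi=0$.

3) If $\operatorname{Re}z\ge0$, then $|1+zq_j/\delta_j|\ge1$ and $|1+\tau z|\ge1$. So $\Lambda(z)\xi=0$ implies $|\xi|\preceq(X+Y)|\xi|$ entrywise, and iteration gives $\xi=0$.
\end{proof}

\section{Global results for general graphs}

We first extend the bifurcation theorem of \cite{B} to the whole state space. Let $\beta^*=1/\rho(D^{-1}\diag(\alpha_j(0))A)$ be the threshold found there, and let $p^{\rm SIS}=\Pi(\beta\one)$.

\begin{theorem}[Global bifurcation of EE]\label{thm:global}
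Consider \eqref{eq:model}.

1) If $\beta\le\beta^*$, the IFE is asymptotically stable and attracts all of $\mathcal Q$.

2) If $\beta>\beta^*$, an EE exists, and there is $\varepsilon>0$ such that $\liminf_{t\to\infty}p_j(t)\ge\varepsilon$ for all $j$ and all solutions in $\mathcal Q_+$. If at least one population is a risk averter, $\varepsilon$ can be chosen so that also $\limsup_{t\to\infty}p_j(t)\le p^{\rm SIS}_j-\varepsilon$ for all $j$.

3) For each $\tau$ there is $\beta'>\beta^*$ such that, for $\beta^*<\beta<\beta'$, the EE is unique and globally stable.
\end{theorem}
\begin{proof}
Write $b(s)=(\beta\alpha_j(s_j))_j$ and $\pi=\Pi(b(0))$.

1) By comparison, $p$ stays below the solution of \eqref{eq:sis} with rates $b(0)$ and the same initial value. The claim follows because $s$ is the output of a stable linear filter with input $p$.

2) The map $p\mapsto\Pi(b(Cp))$ is continuous, preserves $\{0\preceq p\preceq\pi\}$, and does not fix $0$. Brouwer's theorem gives an EE.

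Choose $\eta\in(0,1)$ so small that the irreducible Metzler matrix $(1-\eta)\diag(b(\eta\one))A-D$ has a positive leading eigenvalue $\lambda$. Let $w\succeq\one$ be a corresponding left eigenvector, and put $x=w^Tp$. We always have $\dot x\ge-\delta_{\max}x$. If $x\le\eta/2$ has held for a time $t_1=\tau\log(2/\eta)$, then $p,s\preceq\eta\one$, and so $\dot x\ge\lambda x$. Along a solution in $\mathcal Q_+$, therefore, $x$ exceeds $\eta/2$ at some time and afterwards stays at least $x_0=\frac\eta2e^{-\delta_{\max}t_1}$.

Let $\Omega$ be the union of the orbits that stay in $\mathcal Q\cap\{x\ge x_0\}$ for all $t\in\mathbb R$. It is compact and contains the $\omega$-limit set of every point of $\mathcal Q_+$. Suppose $s\succeq\varepsilon\one$ on $\Omega$, with $0\le\varepsilon<1$. Comparison with the solution of \eqref{eq:sis} started at $\one$ arbitrarily far in the past gives
\begin{equation}\label{eq:upper}
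p\preceq\Pi(b(\varepsilon\one)),\quad s\preceq C\,\Pi(b(\varepsilon\one))\quad\text{on }\Omega .
\end{equation}
Taking $\varepsilon=0$ shows that $s\prec\one$ on $\Omega$.

If $p_j=0$ at a point of $\Omega$, then $p_j$ has a minimum there along the orbit. So $\dot p_j=0$ and $(Ap)_j=0$. Irreducibility gives $p=0$, which is impossible. Likewise $s_j=0$ would force $(Cp)_j=0$. By compactness, $p,s\succeq\varepsilon\one$ on $\Omega$ for some $\varepsilon>0$. If there is a risk averter, then $b(\varepsilon\one)\ne\beta\one$, and Lemma~\ref{lem:Pi} gives $\Pi(b(\varepsilon\one))\prec p^{\rm SIS}$. Now apply \eqref{eq:upper} and decrease $\varepsilon$.

3) As $\beta\downarrow\beta^*$ we have $\pi\to0$, so $\Omega$ shrinks to the origin by \eqref{eq:upper}. At $\beta^*$ the Jacobian of the IFE is block triangular. By Perron--Frobenius it has a simple zero eigenvalue with left eigenvector $(w^*,0)$, $w^*\succ0$, and its other eigenvalues have negative real part.

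For $\beta$ near $\beta^*$, the Jacobian $J$ at any EE therefore has one real eigenvalue $\lambda_0$ near zero, with left eigenvector $(u,u')$ near $(w^*,0)$, and all others are stable. The equilibrium equations give $J\binom ps=\binom r0$, where
\[
r_j=\beta(Ap)_j\big(q_js_j\alpha_j'(s_j)-p_j\alpha_j(s_j)\big)<0 .
\]
Thus $\lambda_0(u+C^Tu')^Tp=u^Tr<0$, and $\lambda_0<0$. Every EE is a sink.

Extend the $\alpha_j$ to $C^1$ functions on $\mathbb R$ and append the equation $\dot\beta=0$. By the center manifold theorem \cite{Van}, all orbits that stay near $(0,0,\beta^*)$ for all $t\in\mathbb R$ lie on a Lipschitz graph over the coordinates $(w^{*T}p,\beta)$. This applies to $\Omega$. On an $\omega$-limit set in $\Omega$, take a point maximizing $w^{*T}p$. Both coordinates have zero velocity there, so the point is an EE. Since it is a sink, the solution converges to it. The basins of the EEs thus partition the connected set $\mathcal Q_+$ into relatively open sets, and there is only one EE.
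\end{proof}

\section{Risk aversion far from the threshold}

\subsection{The exact range of global stability}

Call a network \emph{homogeneous} if $A$ is regular of degree $d$, $\delta_j=\delta$ for all $j$, and all populations are risk averters with the same strategy $\alpha$. The communication graph is unrestricted. Put $R=\beta d/\delta$, assume $R\alpha(0)>1$, and define
\[
F(x)=1-\frac1{R\alpha(x)},\qquad 0\le x<1 .
\]
This function is strictly decreasing and has a unique fixed point $p^*\in(0,1)$, which increases with $R$. The uniform EE (UEE) is $p=s=p^*\one$.

\begin{theorem}[Global stability of UEE]\label{thm:regular}
Fix $\alpha$ and $R$. The following are equivalent.

1) $F(F(x))\ge x$ for all $x\in(0,p^*)$.

2) The UEE is globally stable on every homogeneous network with this $\alpha$ and $R$, for every $\tau$.

3) The UEE is the only EE on every such network whose two graphs are simple, connected and regular.

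They hold for all $R>1/\alpha(0)$ if and only if $\alpha(x)/(1-x)$ is nondecreasing on $[0,1)$.
\end{theorem}
\begin{proof}
1)$\Rightarrow$2). The infection equation reads
\[
\frac{\dot p_j}{\delta}=\frac{1-p_j}{1-F(s_j)}\,\frac{(Ap)_j}{d}-p_j .
\]
For $0<m\le p^*$ let $M=F(m)$ and $B_m=[m,M]^{2N}$. On $B_m$ we have $m\le F(M)\le F(s_j)\le M$. Consequently:

(a) If $p_j=M$, then $\dot p_j\le0$. Equality requires $s_j=m$ and $p_k=M$ for all contact neighbors $k$ of $j$.

(b) If $p_j=m$, then $\dot p_j\ge0$. Equality requires $s_j=M$ and $p_k=m$ for all contact neighbors $k$ of $j$.

Since also $(Cp)_j\in[m,M]$, each $B_m$ is forward invariant by Nagumo's theorem. For $m<p^*$ these boxes form a neighborhood basis of the UEE, which is therefore Lyapunov stable.

Let $\Omega$ be as in the proof of Theorem~\ref{thm:global}. For small $\varepsilon>0$ we have $\Pi(b(\varepsilon\one))=F(\varepsilon)\one$, so $\Omega\subset B_\varepsilon$ by \eqref{eq:upper}. Take the largest $m\le p^*$ with $\Omega\subset B_m$, and suppose $m<p^*$. Some point of $\Omega$ then has a coordinate equal to $m$ or $M$. Every such coordinate has zero time derivative, because the whole orbit lies in $B_m$. If $s_j$ is such a coordinate, then $(Cp)_j=s_j$, so some $p_k$ is one too. By (a), (b) and irreducibility, the point is $(M\one,m\one)$ or $(m\one,M\one)$. At both of these $\dot s_j\ne0$, a contradiction. Hence $m=p^*$ and $\Omega$ is the UEE.

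2)$\Rightarrow$3) is immediate.

3)$\Rightarrow$1). Suppose $F(F(m_0))<m_0$ with $0<m_0<p^*$. Choose $M_0\in(p^*,F(m_0))$ with $F(M_0)<m_0$. Let $A$ consist of two $n$-cliques joined by a perfect matching, so that $d=n$. Let $\hat A$ be any connected regular bipartite graph whose sides are the two cliques. Consider vectors $p$ equal to $M\in[M_0,1]$ on the first clique and to $m\in[0,m_0]$ on the second. For large $n$ we have, on the first and second clique respectively,
\begin{align*}
f_j&\ge\frac{(1-1/n)M_0}{1-F(m_0)}\ge\frac{M_0}{1-M_0},\\
f_j&\le\frac{m_0+1/n}{1-F(M_0)}\le\frac{m_0}{1-m_0}.
\end{align*}
So $\Phi$ maps this rectangle of vectors into itself, and Brouwer's theorem gives a nonuniform EE.

Finally, with $M=F(m)$, the inequality $F(M)\ge m$ is equivalent to $\alpha(m)/(1-m)\le\alpha(M)/(1-M)$. Every pair $0<m<M<1$ arises in this way, for $R=1/((1-M)\alpha(m))$. This proves the last statement.
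\end{proof}

For the saturating strategy, the criterion reduces to a single number.

\begin{corollary}[Saturating strategy]\label{cor:sat}
Let $\alpha=\alpha_A$. Let $p_g$ be the unique root in $(0,1)$ of
\[
(1-\mu)^\nu x^{\nu-1}(\nu-x)=\mu^\nu(1-x)^\nu,
\]
and put $R_g=\nu/\big((1-p_g)(\nu-p_g)\big)$.

1) If $1<R\le R_g$, the UEE is globally stable on every homogeneous network, for every $\tau$.

2) If $R>R_g$, some homogeneous network with simple, connected, regular graphs has a nonuniform EE that is locally exponentially stable for every $\tau$. Any communication degree $\hat d\ge2$ can be prescribed.
\end{corollary}
\begin{proof}
We have $F'=-(1-F)\ell$ and $\ell(x)=\nu(1-\alpha_A(x))/(x(1-x))$. Thus $|F'(p^*)|\le1$ is equivalent to $\nu(1-\alpha_A(p^*))\le p^*$, that is, to
\[
\Big(\frac{1-\mu}{\mu}\Big)^\nu\frac{x^{\nu-1}(\nu-x)}{(1-x)^\nu}\le1\quad\text{at }x=p^* .
\]
The left side increases from $0$ to $\infty$, since its logarithmic derivative $\frac{\nu-1}x-\frac1{\nu-x}+\frac\nu{1-x}$ is positive. So $p_g$ is well defined. As $\alpha_A(p_g)=1-p_g/\nu$, we get $|F'(p^*)|\le1$ exactly when $R\le R_g$.

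Let $G=F\circ F$ on the interval $\{x\in(0,1):F(x)>0\}$, where $G'>0$. The map $F$ is composed of M\"obius maps and $x\mapsto x^\nu$, whose Schwarzian derivative is $(1-\nu^2)/(2x^2)<0$. Hence $G$ has negative Schwarzian derivative, so $(G')^{-1/2}$ is strictly convex. In particular,
\begin{equation}\label{eq:min}
G'(y)>\min\{G'(x),G'(x')\}\quad\text{for }x<y<x' .
\end{equation}

1) Suppose $G(m)<m$ for some $m\in(0,p^*)$. Moving $m$ to the right, close to the next fixed point of $G$, we may assume $0<G(m)<m$. Then $M=F(m)>p^*$ is in the domain of $G$, and $G(M)=F(G(m))>M$. By the mean value theorem, $G'$ exceeds $1$ somewhere on each side of $p^*$. Now \eqref{eq:min} gives $F'(p^*)^2>1$, a contradiction. So Theorem~\ref{thm:regular} applies.

2) Here $G'(p^*)>1$, so condition 1) of Theorem~\ref{thm:regular} fails. Take the EE with values $M,m$ constructed in its proof, with $\hat A$ of degree $\hat d$. By \eqref{eq:XYeq}, $X+Y$ acts on vectors that are constant on each clique as a positive $2\times2$ matrix $\Gamma$, with $\Gamma_{11}\le1-M$, $\Gamma_{22}\le1-m$ and
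\begin{align*}
\Gamma_{12}&=M(1-M)\big[\ell(m)+1/((n-1)M+m)\big],\\
\Gamma_{21}&=m(1-m)\big[\ell(M)+1/((n-1)m+M)\big].
\end{align*}
The Perron vector of $\Gamma$ lifts to a positive eigenvector of $X+Y$, so $\rho(X+Y)=\rho(\Gamma)$. This is less than $1$ if $\gamma_n=\Gamma_{12}\Gamma_{21}/(Mm)<1$.

Let $n\to\infty$ along a subsequence on which $(M,m)$ converges, and note that $M_0\le M\le F(0)<1$ by \eqref{eq:upper}. If $m\to0$, then $\gamma_n\to0$ because $\ell(0)=0$. Otherwise the limits satisfy $M=F(m)$ and $m=F(M)$, and $\gamma_n$ tends to $F'(m)F'(M)=G'(m)=G'(M)$. The mean of $G'$ on $[m,M]$ is $1$, so this limit is less than $1$ by \eqref{eq:min}. Lemma~\ref{lem:lin} completes the proof.
\end{proof}

For example, $\mu=1/2$ and $\nu=2$ give $R_g=4(\sqrt2-1)\approx1.66$.

\subsection{Stable equilibria at large transmission rates}

We return to arbitrary degrees and heterogeneous populations. Assume that, for a common $\nu>1$,
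\begin{equation}\label{eq:tail}
\alpha_j(1-x)=x^\nu g_j(x),\qquad g_j\in C^1[0,1],\quad g_j>0 .
\end{equation}
The strategy \eqref{eq:sat} has this form, and $\mu$ may vary with $j$.

For simple $\hat A$, call an MIS $S$ of $\hat A$ \emph{admissible} if every node outside $S$ has a contact neighbor outside $S$, possibly itself. Every MIS is admissible under the following condition.

\smallskip
\noindent\textbf{(H)} For each $j$, either $a_{jj}=1$ or two contact neighbors of $j$ are adjacent in $\hat A$.
\smallskip

Condition (H) holds whenever infection also spreads within each population. It also holds if $\hat A$ is regular and all contact degrees exceed $N/2$, because independent sets then have at most $N/2$ nodes.

\begin{theorem}[Classification of stable EEs]\label{thm:mis}
Let $\hat A$ be simple with chromatic number $\chi$, and assume \eqref{eq:tail}.

1) There is $\beta_1$ such that, for $\beta>\beta_1$, each admissible MIS $S$ gives a distinct EE $p^S$, locally exponentially stable for every $\tau$, with
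\[
p^S_j=O(\beta^{1-\nu})\ \ (j\in S),\qquad p^S_j=1-O(\beta^{-1})\ \ (j\notin S).
\]
The implied constants and $\beta_1$ depend only on $\nu$ and on upper bounds for the degrees of both graphs, $\delta_j^{\pm1}$, $g_j^{\pm1}$ and $|g_j'|$.

2) Suppose also that (H) holds and $\nu>\chi-1$. Fix the network and $\tau$. For all sufficiently large $\beta$, every other EE has an eigenvalue with positive real part. Thus $S\mapsto p^S$ is a bijection from the maximal independent sets of $\hat A$ to the stable EEs.
\end{theorem}
\begin{proof}
1) Suppose $p_j\le1/2$ on $S$ and $p_j\ge1/2$ off $S$. For $j\notin S$, maximality gives $(Cq)_j\ge1/(2\hat d_j)$ and admissibility gives $(Ap)_j\ge1/2$. Hence there is a constant $K$ with
\begin{equation}\label{eq:f}
f_j(p)\ge\beta/K\qquad(j\notin S).
\end{equation}
For $\beta>2K$ define the pairwise disjoint boxes
\[
\mathcal B_S=\{p\in[0,1]^N:\ p_j\le\tfrac12\text{ on }S,\ \ q_j\le K/\beta\text{ off }S\}.
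\]
Let $p\in\mathcal B_S$. For $j\in S$, independence gives $(Cq)_j\le K/\beta$. So $\alpha_j=O(\beta^{-\nu})$, $\alpha_j'=O(\beta^{1-\nu})$ and $\Phi_j=O(\beta^{1-\nu})$. Together with \eqref{eq:f}, this shows that $\Phi$ preserves $\mathcal B_S$ for large $\beta$.

Next we bound \eqref{eq:XY} on $\mathcal B_S$. For $j\notin S$, row $j$ of $X+Y$ has sum $O(\beta^{-1})$. For $j\in S$, row $j$ of $X$ has sum $O(\beta^{1-\nu})$, while row $j$ of $Y$ has sum $O(\beta^{2-\nu})$ and is supported off $S$. Fix $0<\eta<\min\{1,\nu-1\}$, and let $v_j=1$ on $S$ and $v_j=\beta^{\eta-1}$ off $S$. Then
\[
(X+Y)v\preceq O(\beta^{-\eta}+\beta^{1-\nu+\eta})\,v\preceq\tfrac12v
\]
for large $\beta$. So $\Phi$ is a contraction of $\mathcal B_S$ in the norm $\max_j|x_j|/v_j$. It has a unique fixed point $p^S$ there, which is nonzero, and $\rho(X+Y)\le1/2$. Lemma~\ref{lem:lin} gives stability. All constants have the stated dependence.

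2) Take any sequence of EEs with $\beta\to\infty$. It suffices to find a subsequence along which they equal some $p^S$ or have an eigenvalue with positive real part. We pass to subsequences freely and omit the index. At an EE, $h=Cq$ and
\begin{equation}\label{eq:E}
\delta_jp_j=\beta q_jh_j^\nu g_j(h_j)(Ap)_j .
\end{equation}

\emph{Step 1: a bound on the contact term.} Choose an edge $\{k,l\}$ of $\hat A$ minimizing $m=\max\{p_k,p_l\}>0$, labeled so that $p_k=m$. By (H), $(Ap)_k\ge m$. If $m\le1/2$, then $q_k\ge1/2$ and $h_k\ge1/(2\hat d_k)$, which contradicts \eqref{eq:E} for large $\beta$. So every edge of $\hat A$ has an endpoint with infection level above $1/2$. Using (H) again, $(Ap)_j\ge p_j/2$ for every $j$. By \eqref{eq:E}, there is $\kappa>0$ independent of $\beta$ such that
\begin{equation}\label{eq:two}
\kappa p_j\le\beta q_jh_j^\nu\le1/\kappa .
\end{equation}

\emph{Step 2: only three scales occur.} By \eqref{eq:two}, $q_j\ge\kappa/(\beta+\kappa)$. We may thus assume $q_j=\beta^{-\theta_j+o(1)}$ with $\theta_j\in[0,1]$. Then $h_j=\beta^{-\theta_j'+o(1)}$, where $\theta_j'$ is the minimum of $\theta_k$ over the communication neighbors $k$ of $j$.

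By \eqref{eq:two}, $\theta_j+\nu\theta_j'\ge1$. Equality holds if $\theta_j>0$, since then $p_j\to1$. Hence
\[
\theta_j=T(\theta_j'),\qquad T(x)=\max\{0,1-\nu x\}.
\]
The finite set $\Theta=\{\theta_1,\dots,\theta_N\}$ satisfies $\Theta\subset T(\Theta)$. So $T$ is an order-reversing permutation of $\Theta$, and $T\circ T$ is the identity on $\Theta$. Since $\nu>1$, the only fixed points of $T\circ T$ are $0$, $1$ and $\theta^*=1/(1+\nu)$.

Let $S$, $W$, $U$ be the sets of nodes with $\theta_j=0$, $1$, $\theta^*$. On these sets $\theta_j'=1$, $0$, $\theta^*$, respectively. In $\hat A$, therefore, nodes of $S$ have all their neighbors in $W$, and nodes of $W$ have a neighbor in $S$. Nodes of $U$ have a neighbor in $U$ and none in $S$. Off $S$ we have $p_j\to1$. On $S$, \eqref{eq:E} gives
\begin{equation}\label{eq:S}
p_j/(Ap)_j\le\beta^{1-\nu+o(1)}\to0,\quad\text{so }p_j\to0 .
\end{equation}

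If $U=\emptyset$, then $S$ is an MIS, and it is admissible by (H). By \eqref{eq:f} the EE eventually lies in $\mathcal B_S$, so it equals $p^S$.

\emph{Step 3: the intermediate scale is unstable.} Suppose $U\ne\emptyset$. Conjugating $\Lambda(z)$ by $\diag(q)$ replaces $X$ and $Y$ by
\[
\tilde X_{jk}=\frac{p_ja_{jk}q_k}{(Ap)_j},\qquad
\tilde Y_{jk}=p_j\Big(\nu+\frac{h_jg_j'(h_j)}{g_j(h_j)}\Big)\frac{c_{jk}q_k}{h_j}.
\]
These entries are bounded, by Step 1 and $h=Cq$, so we may assume that they converge.

By \eqref{eq:S}, the rows of both matrices indexed by $S$ tend to zero. By Step 1, so do the columns of $\tilde X$ outside $S$. For $j\in W$, $h_j$ is bounded away from zero, so $\tilde Y_{jk}\to0$ for $k\notin S$. For $j\in U$, the nodes of $W$ contribute a vanishing fraction of $h_j$. Hence the $U\times W$ block of $\tilde Y$ tends to zero, and its $U\times U$ block tends to $\nu P$, where
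\[
P_{jk}=\lim\frac{\hat a_{jk}q_k}{\sum_{l\in U}\hat a_{jl}q_l}.
\]
The limit of the conjugated matrix is block triangular. Locally uniformly on $\operatorname{Re}z>0$,
\begin{equation}\label{eq:det}
\det\Lambda(z)\to\det\Big(I+\frac{\nu P}{1+\tau z}\Big)\prod_{j\in S}\Big(1+\frac z{\delta_j}\Big).
\end{equation}

Apply Lemma~\ref{lem:hoffman} on $U$ with $w_{jk}=\hat a_{jk}q_jq_k$ and pass to the limit. This shows that $P$ has a real eigenvalue $\lambda\le-1/(\chi-1)$. The right side of \eqref{eq:det} is not identically zero, and it vanishes at $z=(\nu|\lambda|-1)/\tau>0$. By Hurwitz's theorem, $\det\Lambda$ has a zero with positive real part for all large $\beta$ in the subsequence. By Lemma~\ref{lem:lin}, this zero is an eigenvalue.
\end{proof}

At $p^S$, the populations in $S$ observe only heavily infected populations. They cut their contacts and remain almost free of infection. Every other population observes at least one healthy population and keeps enough contact to remain infected.

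An admissible MIS need not exist when (H) fails. On homogeneous networks, global stability of the UEE is lost nevertheless.

\begin{theorem}[Loss of global stability]\label{thm:loss}
Fix $\tau$ and a homogeneous network with simple $\hat A$ and a strategy satisfying \eqref{eq:tail}. For all sufficiently large $\beta$, the UEE is not globally stable.
\end{theorem}

The proof is given in the Appendix.

\section{Examples and Future Work}

\emph{Exponentially many stable EEs.} Let $\hat A$ be simple and regular of degree $\hat d$, and assume \eqref{eq:tail} and (H). Repeatedly select a remaining edge of $\hat A$ and discard the at most $2\hat d^2$ edges that meet a neighbor of one of its endpoints. At least $N/(4\hat d)$ edges are selected. Any choice of one endpoint from each is independent, and different choices extend to different maximal independent sets. So there are at least $2^{N/(4\hat d)}$ stable EEs for $\beta>\beta_1$. For identical populations and bounded degrees, $\beta_1$ does not depend on $N$.

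\emph{Complete graphs.} Let $A=\hat A$ be the complete simple graph on $N\ge3$ nodes, so that (H) holds and $\chi=N$. Take identical populations with strategy $\alpha_A$ and $1<\nu\le N-1$. At the UEE, with $q^*=1-p^*$, we have $X=q^*C$ and $Y=\nu(1-\alpha_A(p^*))C$. By Lemma~\ref{lem:lin}, the eigenvalues other than $-1/\tau$ solve
\[
(1-q^*\lambda+zq^*/\delta)(1+\tau z)+\nu(1-\alpha_A(p^*))\lambda=0
\]
with $\lambda\in\{1,-1/(N-1)\}$. Both quadratics have positive coefficients, so the UEE is locally stable for every $\beta>\beta^*$. For large $\beta$ it coexists with the $N$ stable EEs $p^{\{j\}}$.

Thus $\nu>\chi-1$ in Theorem~\ref{thm:mis} cannot be weakened to $\nu\ge\chi-1$. The example also shows that stable nonuniform states require neither sparse communication nor the secondary bifurcation of \cite{B}.

\emph{Linear response.} The strategy $\alpha(x)=1-x$ has the form \eqref{eq:tail} with exponent $1$. By Theorem~\ref{thm:regular}, its UEE is globally stable on every homogeneous network for every $R>1$. So the assumption $\nu>1$ is needed in Theorem~\ref{thm:mis}, part 1), and in Theorem~\ref{thm:loss}.

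Several questions remain. The bound $R_g$ is exact for the class of homogeneous networks, but a particular network may stay globally stable beyond it. Theorem~\ref{thm:mis} classifies stable equilibria and does not exclude other attractors. We also do not have a classification when (H) fails or when $\nu\le\chi-1$.

\section{Discussion}

With nonincreasing strategies, network actSIS has a global extinction threshold and a single endemic attractor just above it, and risk aversion lowers long-run infection in every population. For identical risk averters, a scalar inequality decides whether the UEE is globally stable on all networks with a regular contact graph. At large transmission rates, under the hypotheses of Theorem~\ref{thm:mis}, the communication graph alone determines which sets of populations can be protected at a stable equilibrium.

\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thm:loss}}

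We use a connectedness argument of Wa\.zewski type \cite{Conley}. Write $g$ for the common $g_j$. Define $\epsilon$ by $Rg(0)\epsilon^{1+\nu}=1$, and put $q=\epsilon x$, $h=\epsilon y$. On bounded sets of nonnegative $(x,y)$, \eqref{eq:model} becomes
\begin{equation}\label{eq:scaled}
\frac\epsilon\delta\dot x_j=1-x_jy_j^\nu+O(\epsilon),\qquad\tau\dot y=Cx-y .
\end{equation}
The UEE is $x=y=y^*\one$, where $(y^*)^{1+\nu}=g(0)/g(\epsilon y^*)=1+O(\epsilon)$. Let $\Delta=\max_j\hat d_j$. Fix $m\in(0,1)$ with $m^{\nu-1/\nu}<1/\Delta$, and let $L=2m^{-\nu}$. Powers of vectors are taken entrywise.

For small $\epsilon$, consider the initial states
\[
y(0)\in E=(m,L]^N,\qquad x(0)=(y^*)^{1+\nu}y(0)^{-\nu}.
\]
They lie in $\mathcal Q_+$ and include the UEE. As long as $y\succeq m\one$, \eqref{eq:scaled} keeps $x,y\preceq L\one$. During this time $u=x-y^{-\nu}$ satisfies $(\epsilon/\delta)\dot u_j=-y_j^\nu u_j+O(\epsilon)$, with $u(0)=O(\epsilon)$. Hence $u=O(\epsilon)$ and
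\begin{equation}\label{eq:slow}
\tau\dot y=Cy^{-\nu}-y+O(\epsilon),
\end{equation}
uniformly in time and in $y(0)$.

Suppose the UEE is globally stable for a sequence $\epsilon\to0$. Let $E_1$ be the set of $y(0)\in E$ with $y(t)\succ m\one$ for all $t\ge0$. It contains $y^*\one$, and it is open in $E$ by global stability and continuous dependence. Let $E_2$ be the open set of $y(0)\in E$ for which $y_j(t)<m$ for some $j$ and some $t>0$. If $y_j(0)=m$ and the other coordinates equal $L$, then $c_{jj}=0$ gives $\tau\dot y_j(0)=(y^*)^{1+\nu}L^{-\nu}-m<0$. Nearby points of $E$ therefore lie in $E_2$.

Since $E$ is connected, some point of $E$ lies in neither set. Its solution satisfies $y\succeq m\one$ for all $t\ge0$, and $y_j(t_0)=m$, $\dot y_j(t_0)=0$ for some $j$ and $t_0>0$. Shift $t_0$ to $0$ and pass to a subsequence with the same $j$. By \eqref{eq:slow} and the Arzel\`a--Ascoli theorem, we obtain a solution of $\tau\dot y=Cy^{-\nu}-y$ on $[0,\infty)$ with $y\succeq m\one$, $y_j(0)=m$ and $\dot y_j(0)=0$.

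At $t=0$ we have $\sum_kc_{jk}y_k^{-\nu}=m$, so Jensen's inequality gives $\sum_kc_{jk}y_k^{-\nu-1}\ge m^{1+1/\nu}$. Since $\hat A$ is undirected, each communication neighbor $k$ of $j$ has $\tau\dot y_k\ge m^{-\nu}/\Delta-y_k$. Therefore
\begin{align*}
\tau^2\ddot y_j(0)&=-\nu\sum_kc_{jk}y_k^{-\nu-1}\,\tau\dot y_k\\
&\le\nu m\big(1-m^{1/\nu-\nu}/\Delta\big)<0 .
\end{align*}
Thus $y_j(t)<m$ for small $t>0$, a contradiction. \hfill$\square$

\end{document}
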